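# The Cost of Risk-Awareness in Online Millimeter Wave Beam Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk-aware greedy UCB algorithm of Va, Shimizu, Bansal and Heath randomly rejects beam pairs that have often been weak and trains empirically good pairs instead. Its existing analysis freezes the rejection probabilities and suggests that rejection multiplies the logarithmic regret by a constant. We analyze the rule as it actually runs and find a different cost. On every fixed channel with a unique optimal subset, the leading regret constant is the same with and without rejection. Over all channels, however, the worst-case regret for training $B$ of $K$ pairs for $n$ rounds is
$$\Theta\big(K^{3/8}(Bn)^{5/8}(\log n)^{1/4}\big)$$
for large $n$, against $O(\sqrt{KBn\log n})$ without rejection. One change to the replacement step restores the latter rate and keeps the protection against blocked pairs. No algorithm with that protection can improve on it by more than order $\sqrt{\log n}$. These results use the ideal reward assumed in the original analysis. For the reward used in practice, we prove the same $n^{5/8}$ lower bound, and equality of the leading constants under independent fading.

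## I. Introduction

A millimeter wave base station can shorten beam training by measuring only a few promising beam pairs. If it learns these pairs online, some measurements must go to uncertain directions, and the users served at that time risk severe misalignment. Va, Shimizu, Bansal and Heath [1] address this with a rejection rule. An upper confidence bound (UCB) index proposes pairs, and a proposal is rejected with a probability that reflects how often the pair was much weaker than the best trained pair. In their simulations, rejection makes large power losses about ten times less frequent.

The price of this protection is not known. The analysis in [1] replaces the changing rejection probabilities by constants and assigns a fixed loss to each replacement. Its bound is then a constant factor larger than the bound without rejection. These simplifications hide an interaction: a pair that is repeatedly rejected keeps its high index, so it stays ahead of other pairs that need to be explored. We ask how much regret this causes. The paper makes the following contributions.

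- We find the exact asymptotic regret on a fixed channel, with the actual rejection and replacement steps. Rejection does not change it. Under independent fading, this also holds with the practical reward, which removes all three simplifications made in [1].
- We prove that rejection protects early users. At some horizons it lowers the regret by a factor of order $B$.
- We determine the worst-case regret for large $n$ up to absolute constants, including its dependence on $K$, $B$ and $\log n$. Rejection raises the exponent of $n$ from $1/2$ to $5/8$.
- We give a replacement rule that removes this penalty, and a nearly matching lower bound for all equally protective algorithms.

The UCB index is due to Auer et al. [2], and bandits with multiple plays go back to Anantharam et al. [3]. Without rejection, the worst-case bound $O(\sqrt{KBn\log n})$ is known [4]. Exact logarithmic constants for multiple-play Thompson sampling and KL-UCB appear in [5], [6]. We use the idea from that work that arms strictly above the selection boundary are rarely omitted. Our replacement index is a closed-form relaxation of KL-UCB [7].

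Other treatments of risk change the objective [8] or constrain the cumulative reward against a baseline [9]. Neither covers a rejection probability that depends on an arm's history. That a greedy learner can abandon an unlucky good arm is well known; see [10]. Our lower bound shows that rejection creates this situation inside a UCB algorithm. Learning from the winner of a selected subset is studied for other algorithms in [11], [12]. We know of no analysis of the rule in [1] beyond its Theorem 2.

Section II gives the model. Sections III and IV treat a fixed channel and a fixed horizon, respectively. Section V presents the new replacement rule, and Section VI concludes. Proofs are in the appendices.

## II. System Model and Beam Pair Selection

### A. System model

There are $K$ beam pairs and a training budget $B<K$. In round $t$, pair $i$ has strength $\gamma_{i,t}\ge0$. The strength vectors are i.i.d. over rounds and have a unique maximum. Their coordinates may be dependent. We call their law the *channel*.

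Let $p_i$ be the probability that pair $i$ is strongest, and label the pairs so that $p_1\ge\dots\ge p_K$. The pairs in $S^\star=\{1,\dots,B\}$ are *optimal*. An algorithm trains a set $S_t$ of $B$ pairs in round $t$. Its regret is the expected excess number of misalignments,
$$R_n=\mathbb E\,\widetilde R_n,\qquad \widetilde R_n=\sum_{t\le n}\Big(\sum_{i\in S^\star}p_i-\sum_{j\in S_t}p_j\Big).$$

The *ideal reward* of a trained pair is 1 if it is strongest among all $K$ pairs. The *practical reward* is 1 if it is strongest in $S_t$. Rewards are otherwise 0. A measurement of pair $i$ is *risky* if $\max_{k\in S_t}\gamma_{k,t}>\Gamma\gamma_{i,t}$, where $\Gamma\ge1$ is fixed. A zero measurement always counts as risky and earns no reward. A pair whose strength is always zero is *dead*.

We write $L=\log n$ and assume $n\ge3$. The letters $C$ and $c$ denote positive absolute constants. Ties are broken in a fixed order.

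### B. Risk-aware greedy UCB

The algorithm starts from a database with a fixed number of independent channel draws. For each pair it stores:

- the *count* $T_i$, which is one plus the number of trainings;
- the total reward $X_i$, initially 1 for the pair with the best database average and 0 for the others;
- the number $Z_i$ of risky trainings;
- the average recorded strength $\bar\gamma_i$.

In round $t$, put
$$\hat P_i=X_i/T_i,\qquad c_i=\sqrt{2\log t/T_i},\qquad U_i=\hat P_i+c_i.$$
*Greedy UCB* [1, Algorithm 1] trains the $B$ pairs with the largest indices $U_i$. *Risk-aware greedy UCB* [1, Algorithm 2] fills each of the $B$ slots as follows.

1. Propose the unselected pair $\ell$ with the largest index.
2. Draw $V\sim\mathrm{Beta}(1+Z_\ell,1+T_\ell-Z_\ell)$. Reject $\ell$ with probability $V$ if $X_\ell=0$, and with probability $\min\{1,c_\ell V\}$ otherwise.
3. If $\ell$ is accepted, select it. Otherwise select as a *replacement* the unselected pair with the largest $\hat P_i$. If all these estimates are zero, use the largest $\bar\gamma_i$.

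As in the pseudocode of [1], a rejected pair remains a candidate for the next slot.

**Lemma 1.** *In round $t$, a proposed pair $\ell$ with count $T$ is accepted with conditional probability at least $t^{-1/e}/(T+1)$. If $X_\ell=0$, this probability is at least $2/(T+2)$, with equality for a dead pair. If $X_\ell>0$, it is at least $1-c_\ell$.*

## III. Regret on a Fixed Channel

### A. Ideal reward

**Theorem 1.** *Suppose $p_B>p_{B+1}$. With the ideal reward, both algorithms satisfy*
$$\lim_{n\to\infty}\frac{R_n}{\log n}=\sum_{j>B}\frac{2}{p_B-p_j}.$$

The bound in [1, Theorem 2] contains the reciprocals of the acceptance probabilities and a sum over all optimal pairs. The true constant contains neither and does not depend on $\Gamma$. Rejection delays exploration, but the delay is short compared with the time over which $\log t$ changes.

### B. Practical reward

Now let $\gamma_{i,t}=\theta_i\xi_{i,t}$, where $\theta_1>\dots>\theta_K>0$ and the $\xi_{i,t}$ are i.i.d. with a positive density on $(0,\infty)$. This includes independent Rayleigh fading. Let $w(i,S)$ be the probability that $i$ is strongest in $S$, and put
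$$q_i=\min_{S\ni i,\ |S|=B}w(i,S).$$
The minimum is attained at $S^\star$ for $i\le B$, and at $\{1,\dots,B-1,i\}$ for $i>B$.

**Theorem 2.** *For this channel with $B\ge2$ and the practical reward, both algorithms satisfy, almost surely,*
$$\lim_{n\to\infty}\frac{\widetilde R_n}{\log n}=\sum_{j>B}\frac{2(p_B-p_j)}{(q_B-q_j)^2}.$$

Here a pair's reward distribution depends on which other pairs are trained. The proof handles this by eliminating subsets one at a time. It also shows that $\hat P_i$ converges to $q_i$. Thus the algorithms find the right subset even though the estimates do not converge to $p_i$, as [1] suggested they might.

## IV. Regret at a Fixed Horizon

### A. Protection provided by rejection

**Theorem 3.** *(a) Suppose $D$ pairs are dead and at least $B$ pairs always have positive strength. With either reward, risk-aware greedy UCB trains dead pairs at most $2\sqrt{DBn}$ times in expectation in $n$ rounds.*

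*(b) With the ideal reward, $K=21B$ and $n=20B^2$, there is a channel on which risk-aware greedy UCB has $R_n\le 2n/B$, while greedy UCB has $R_n\ge(3/4-o(1))n$ as $B\to\infty$.*

The two algorithms can therefore differ greatly before the limit in Theorem 1 applies. This is consistent with the gain simulated in [1].

### B. Worst-case regret

The following is our main result.

**Theorem 4.** *(a) With the ideal reward, risk-aware greedy UCB satisfies, on every channel,*
$$R_n\le C\Big(K^{3/8}(Bn)^{5/8}L^{1/4}+\sqrt{KBnL}+Kn^{1/e}L^2\Big).$$

*(b) Fix $B\ge2$, $K\ge4B$ and $\Gamma\ge1$. For every sufficiently large $n$ there is a channel on which, with either reward,*
$$R_n\ge c\,K^{3/8}(Bn)^{5/8}L^{1/4}.$$

The exponent has a simple origin. By Lemma 1, dead pairs reach counts only of order $M=\sqrt{Bn/K}$, so their indices stay at order $\sqrt{L/M}$. A pair with $p_i$ somewhat below that level is almost never proposed after order $M$ trainings. It must then compete as a replacement, where it receives no confidence margin. Its estimate has an error of order $\sqrt{p_i/M}$, or $L^{1/4}M^{-3/4}$, which can go uncorrected. Multiplying by the $Bn$ slots gives the rate.

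The exponent does not depend on our convention for zero measurements. Appendix E also obtains it with five pairs whose strengths are always positive.

## V. Optimistic Replacement

Theorem 4 locates the loss in the replacement step. Define
$$I_i=\min\Big\{U_i,\ \frac{(\sqrt{X_i+1}+2\sqrt{\log t})^2}{T_i}\Big\},$$
so that $\hat P_i\le I_i\le U_i$. We make one change. When the rejected pair has $X_\ell=0$, the replacement is the pair with the largest $I_i$ among the unselected pairs with $X_i>0$, if there is one. All other steps stay the same.

**Theorem 5.** *(a) The modified algorithm has the guarantees of Theorems 1–3. With the ideal reward it also satisfies, on every channel,*
$$R_n\le C\big(\sqrt{KBnL}+Kn^{1/e}L^2\big).$$

*(b) Fix $B\ge2$ and $K\ge4B$, and let $n$ be sufficiently large. Consider any algorithm that observes the strengths and ideal rewards of its trained pairs. Suppose it trains dead pairs at most $2\sqrt{KBn}$ times in expectation on every channel with at least $B$ always positive pairs. Then $R_n\ge c\sqrt{KBn}$ on some channel.*

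## VI. Conclusions

Risk-aware rejection leaves the leading regret on a fixed channel unchanged, but raises the worst-case exponent to $5/8$. An optimistic replacement removes this cost while keeping the limit on training dead pairs.

The worst-case upper bounds require the ideal reward, and Theorem 5 leaves a gap of order $\sqrt{\log n}$. The lower bounds are asymptotic and their constants are not optimized. We have not simulated the modified algorithm.

## Appendix A: Proof of Lemma 1 and Basic Bounds

Since $Z_\ell\le T-1$, we have $\mathbb E(1-V)\ge2/(T+2)$, with equality for a dead pair. This proves the second claim, and the first when $X_\ell=0$ or $c_\ell\le1$. The third follows from $V\le1$.

In the remaining case $c_\ell>1$. The variable $V$ is stochastically smaller than $\mathrm{Beta}(T,1)$, so the acceptance probability is
$$\int_0^1\mathbb P(c_\ell V<u)\,du\ge\frac{c_\ell^{-T}}{T+1}.$$
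With $x=T/(2\log t)$, we have $c_\ell^T=t^{x\log(1/x)}\le t^{1/e}$. ∎

We record four bounds for later use. Every selection rule above, including that of Section V, ensures
$$U_j\ge\hat P_i\qquad\text{whenever }j\in S_t,\ i\notin S_t.\tag{1}$$
Summing $T^{-1/2}$ for each pair and applying Cauchy–Schwarz gives
$$\sum_{t\le n}\sum_{j\in S_t}c_j\le\sqrt{8KBnL}.\tag{2}$$

The ideal rewards at successive trainings of pair $i$ are i.i.d. Bernoulli$(p_i)$. Extend this sequence independently if it is finite, and let $W_{i,N}$ be its partial sums. We never assume independence between the sequences of different pairs. Let $\hat P_{i,T}$ be the estimate at count $T$. With the ideal reward, Hoeffding's inequality, allowing for the initial value, gives
$$\mathbb P(|\hat P_{i,T}-p_i|\ge u)\le2e^4e^{-2Tu^2}.\tag{3}$$
By a union bound, $|\hat P_i-p_i|\le c_i$ holds for all pairs in round $t$ except with probability $CKt^{-3}$.

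Doob's inequality for the reverse martingale of sample means gives $\mathbb E\sup_{N\ge m}(W_{i,N}/N-p_i)^2\le4p_i/m$. Consequently,
$$\delta_i(m):=\sup_{T\ge m}\Big(p_i-\frac{W_{i,T-1}}T\Big)_+\quad\text{satisfies}\quad\mathbb E\,\delta_i(m)^2\le\frac{18p_i}{m}.\tag{4}$$
The practical reward is at least the ideal one. So with either reward, $\hat P_i\ge p_i-\delta_i(m)$ whenever $T_i\ge m$.

## Appendix B: Proof of Theorem 1

Write $\Delta_j=p_B-p_j$. Choose $\varepsilon>0$ with $8\varepsilon$ smaller than every nonzero $|p_i-p_B|$. Let $\sigma_i$ be the last count at which $|\hat P_{i,T}-p_i|>\varepsilon$, or zero if there is none. By (3), $\sigma_i$ has exponential tails.

Fix a large $t$, and call a pair *young* while its count is at most $\log^2t$. Except with probability $O(t^{-3})$, all $\sigma_i\le\log^2t$. In that case every other pair has $|\hat P_i-p_i|\le\varepsilon$ and $c_i\le\varepsilon$ in rounds up to $t$.

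Consider a round in $[t/2,t]$ in which these last inequalities hold. Suppose that a young optimal pair has index at least $p_B$, or a young suboptimal pair has index at least $p_B+3\varepsilon$. Then the highest-ranked young pair is preceded by at most $B-1$ pairs, all of them optimal. Each has $X_i>0$ and is accepted with probability at least $1/2$. By Lemma 1, a young pair is trained with conditional probability at least
$$2^{-B}t^{-1/e}/(\log^2t+1)\ge t^{-0.4}.$$
Young pairs are trained at most $K\log^2t$ times in total. A binomial tail bound shows that the probability that every round in $[t/2,t]$ is of this kind is $O(t^{-3})$.

By (3) and a union bound over counts, $U_i\ge p_i$ throughout $[t/2,t]$ except with probability $O(t^{-3})$. Hence the following event $E_t$ has probability $1-O(t^{-3})$: all $\sigma_i\le\log^2t$, and in some round $s\in[t/2,t]$ no optimal pair is young and every suboptimal index is below $p_B+3\varepsilon$.

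Let $N_j$ be the number of trainings of a suboptimal pair $j$ by round $n$. If $j\in S_t$ and $E_t$ holds, then (1) gives $U_j\ge p_B-\varepsilon$. So $T_j\le\sigma_j$ or $c_j\ge\Delta_j-2\varepsilon$, and
$$\mathbb EN_j\le\frac{2L}{(\Delta_j-2\varepsilon)^2}+O(1).$$

In round $s$ we have $c_j<2$, so $T_j>\frac13\log t$. If $\sigma_j\le\frac13\log t$, it follows that $c_j\le\Delta_j+4\varepsilon$ in round $s$. Therefore, in round $t$,
$$c_j\le\Delta_j+5\varepsilon,\qquad U_j\le p_B+6\varepsilon.\tag{5}$$
Taking $t=n$ gives $\mathbb EN_j\ge(2-o(1))L/(\Delta_j+5\varepsilon)^2$.

Finally, suppose $E_t$ holds and a pair with $p_i>p_B$ is omitted. By (1), some trained suboptimal $j$ has $U_j>p_B+7\varepsilon$. This pair is young, and (5) forces $\sigma_j>\frac13\log t$. Thus $T_j\le9\sigma_j^2$, so the expected number of such rounds is bounded.

The regret of a round is
$$\sum_{j\in S_t\setminus S^\star}\Delta_j+\sum_{i\in S^\star\setminus S_t}(p_i-p_B).$$
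Hence $R_n=\sum_{j>B}\Delta_j\mathbb EN_j+O(1)$. Let $\varepsilon\to0$. ∎

## Appendix C: Proof of Theorem 2

All statements here hold almost surely, and implied constants may be random. We use Lévy's extension of the Borel–Cantelli lemma [13, §12.15]: for adapted events, the number that occur and the sum of their conditional probabilities are either both finite or asymptotically equal.

Every count tends to infinity. Otherwise, for some $T$, the first proposal in every late round has count at most $T$. By Lemma 1 and Lévy's lemma, infinitely many such proposals are accepted, which is impossible.

Let $\bar w_i$ be the average of $w(i,S_s)$ over the past trainings of $i$. The martingale strong law gives
$$\hat P_i=\bar w_i+o(1)\ge q_i-o(1).\tag{6}$$

Take $S\ne S^\star$. Let $i$ be the best pair it omits and $j$ its weakest member. Let $b(S)$ be the probability that the winner of $S$ lies outside $\{1,\dots,i-1\}$. Then
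$$w(j,S)\le\frac{b(S)}{B-i+1}\le\frac{b(S^\star)}{B-i+1}\le q_i.$$
The outer inequalities hold because, within a set, a larger $\theta$ gives a larger winning probability. The middle one holds because the remaining members of $S$ can be matched to $i,\dots,B$, each to a pair at least as strong. The last inequality is strict if $i<B$, and the middle one is strict if $i=B$. Thus $w(j,S)<q_i$.

Order the suboptimal sets by decreasing label $j$ of their weakest member, and then by decreasing $w(j,S)$. We show by induction that each is used $O(\log t)$ times by round $t$. Every set $S'\ni j$ that does not precede $S$ has $w(j,S')\le w(j,S)$. Whenever $S$ is used, (1), (6) and the induction hypothesis therefore give
$$q_i-o(1)\le U_j\le w(j,S)+\frac{O(\log t)}{T_j}+c_j+o(1).$$
This forces $T_j=O(\log t)$ and completes the induction. In particular, $U_i$ and $\hat P_i$ tend to $q_i$ for $i\le B$.

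Fix $\varepsilon<(q_{B-1}-q_B)/3$. Suppose some suboptimal index exceeds $q_B+\varepsilon$ in a late round $t$. At most $B-1$ pairs precede the highest-ranked suboptimal pair, whose count is $O(\log t)$. As in Appendix B, it is trained with conditional probability at least $t^{-0.4}$. By Lévy's lemma, there are $O(t^{0.4}\log t)$ such rounds up to $t$. So every late interval $[t/2,t]$ contains a round $s$ with all suboptimal indices at most $q_B+\varepsilon$.

We claim that these indices stay at most $q_B+2\varepsilon$ on $[s,2s]$. As long as they do, (1) forces pairs $1,\dots,B-1$ to be trained. Each training of a suboptimal $j$ then adds the smallest possible value $q_j$ to its average, so $\bar w_j$ does not increase. The margin $c_j$ increases by $o(1)$ at most. The claim follows from (6) by induction over the rounds.

Thus pairs $1,\dots,B-1$ are eventually always trained, and $\hat P_j\to q_j$ for $j>B$. Since $\varepsilon$ is arbitrary, $U_j\le q_B+o(1)$ in all rounds. By (1), $U_j\ge q_B-o(1)$ when $j$ is trained. Hence $T_j\sim2\log t/(q_B-q_j)^2$, and each late training of $j$ costs $p_B-p_j$. ∎

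## Appendix D: Proof of Theorem 3

(a) A dead pair is never a replacement, because it has no reward and a pair with positive average strength is always available. Define
$$\Phi=\sum_{d\text{ dead}}(T_d^2+3T_d-4)\ \ge\sum_{d\text{ dead}}(T_d-1)^2.$$
Initially $\Phi=0$. A proposal of a dead pair with count $T$ adds $2T+4$ with probability $2/(T+2)$, so its expected contribution is 4. After $n$ rounds, $\mathbb E\Phi\le4Bn$. Cauchy–Schwarz proves (a).

We will also need concentration. Each contribution has conditional variance at most $8(T+2)$. For fixed $B$, the sum of the centered contributions over $h$ rounds therefore has variance $O(h^{3/2})$. By Chebyshev's inequality,
$$\mathbb P(\Phi\le5Bh\text{ after round }h)\to1\quad\text{as }h\to\infty.\tag{7}$$

(b) Let $B$ pairs have i.i.d. continuous positive strengths, and let $20B$ pairs be dead. Each dead training costs $1/B$, so (a) gives $R_n\le2n/B$.

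Under greedy UCB, some dead pair $d$ is trained at most $B^2$ times. Fix a positive pair $i$. By Doob's inequality in Appendix A, with probability $1-O(1/B)$ its estimate is at most $2/B$ at all counts $T\ge4(B^2+1)$. At such counts $c_i\le c_d/2$, and $c_d/2>2/B$ for large $B$. So $U_i<U_d$, and $i$ is trained only together with $d$. It is thus trained at most $5B^2+4=(1/4+o(1))n$ times. Each omission costs $1/B$, and summing over $i$ proves the claim. ∎

## Appendix E: Proof of Theorem 4

### A. Upper bound

A round costs at most 1. By (3), we may discard round 1 and all rounds in which some $|\hat P_i-p_i|>c_i$, at an expected cost of $CK$.

In each remaining round, match the omitted optimal pairs with the trained suboptimal pairs. Consider a matched omitted pair $i$ and trained pair $j$, and let $\ell$ be the proposal in the slot filled by $j$. Then $U_\ell\ge U_i\ge p_i$. There are three cases.

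*Case 1: $\ell=j$ was accepted.* Then $p_i-p_j\le2c_j$, and (2) bounds the total.

*Case 2: $\ell$ was rejected and $X_\ell>0$.* We charge 1 for each such rejection. By Lemma 1, a pair is rejected at most $(T+1)n^{1/e}$ times in expectation while its count is $T$. Counts $T\le8L$ therefore contribute at most $CKn^{1/e}L^2$. At larger counts $c_\ell\le1/2$, so the rejection probability is at most $2c_\ell$ times the acceptance probability. By (2), these counts contribute at most $C\sqrt{KBnL}$.

*Case 3: $\ell$ was rejected and $X_\ell=0$.* Now $c_\ell=U_\ell\ge\max\{c_i,p_i\}$, so
$$T_i\ge T_\ell,\qquad p_i\le\sqrt{2L/T_\ell}.\tag{8}$$
The replacement satisfies $\hat P_j\ge\hat P_i$. Hence $p_i-p_j\le\delta_i(T_\ell)+c_j$, and (2) again covers the terms $c_j$.

For $m=1,2,4,\dots$, let $Q_m$ count the Case 3 slots with $m\le T_\ell<2m$. By Lemma 1, an unrewarded pair is rejected at most $T/2$ times in expectation at count $T$. Thus $\mathbb EQ_m\le\min\{Km^2,Bn\}$. By (4),
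$$H_m:=\sum_{i\le B:\ p_i\le\sqrt{2L/m}}\delta_i(m)^2\quad\text{satisfies}\quad\mathbb EH_m\le CB\sqrt L\,m^{-3/2}.$$

Each $i$ is matched at most $n$ times. By (8) and Cauchy–Schwarz, the sum of $\delta_i(T_\ell)$ over these slots is at most $\sqrt{nQ_mH_m}$. Its expectation is at most
$$\sqrt{n\,\mathbb EQ_m\,\mathbb EH_m}\le C\sqrt{Bn}\,L^{1/4}\min\{\sqrt K\,m^{1/4},\ \sqrt{Bn}\,m^{-3/4}\}.$$
These terms decay geometrically on both sides of $m=\sqrt{Bn/K}$. Their sum is at most $CK^{3/8}(Bn)^{5/8}L^{1/4}$. ∎

### B. Lower bound

Limits are taken as $n\to\infty$ with $K$ and $B$ fixed. Put $D=K-2B+1\ge K/2$ and
$$M_h=1+\big\lceil\sqrt{5Bh/D}\,\big\rceil,\qquad M=M_n,\qquad p=\tfrac14\sqrt{L/M},\qquad\Delta=\sqrt{p/M}.$$
Use the following channel, in which the events of having strength 3 are mutually exclusive.

| Pairs | Strength |
|---|---|
| One *strong* pair | Always 2 |
| $B-1$ further *strong* pairs | 3 with probability $p$, otherwise 1 |
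| $B-1$ *hidden* pairs | 3 with probability $p+\Delta$, otherwise 0 |
| $D$ dead pairs | Always 0 |

The optimal set consists of the first strong pair and the hidden pairs. Each omission of a hidden pair costs at least $\Delta$. For hidden pairs, the two rewards coincide.

Let $h_0=\lceil n^{0.45}\rceil$ and $h_1=\lceil n^{0.6}\rceil$. The following hold together with probability $1-o(1)$.

- The database contains no strength 3.
- By (7), after each round $h\in\{h_0,h_1,n\}$, all dead counts are $O(\sqrt h)$ and some dead count is at most $M_h$.
- By (4), every strong pair has estimate at least $p-\sqrt p\,n^{-0.21}$ at all counts at least $h_0/2$. Its estimate is at least $p-\sqrt p\,n^{-0.28}$ at all counts at least $h_1/2$.

We work on this event.

*Claim.* Let $h\in\{h_0,h_1,n\}$ and $T\ge4M_h$. Suppose that, while its count lies in $[T,2T]$, a hidden pair $i$ has $\hat P_i\le p$ and is never a replacement. Then its count stays below $2T$ through round $h$.

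To prove this, take a dead pair $d$ whose count after round $h$ is at most $M_h$. In a round $t\le h$ with $T_i\in[T,2T]$, we have $t\ge T\ge n^{0.2}$. Hence $c_d\ge\sqrt{0.4L/M}>2p$ and $c_i\le c_d/2$, which gives $U_i<U_d$. Pair $i$ can then be proposed only after $d$ has been selected in the same round. This happens in fewer than $M_h$ rounds, proving the claim.

Say that a hidden pair has a *dip at $T$* if its estimate is below $p-\sqrt{p/T}$ at every count in $[T,2T]$. This event depends only on its reward sequence. If $pu\to\infty$ and $\sqrt{u/M}\to a$, the invariance principle for Bernoulli arrays gives
$$\frac{W_{i,\lfloor su\rfloor}-psu}{\sqrt{pu}}\ \Longrightarrow\ \mathsf W(s)+as\tag{9}$$
on compact intervals, where $\mathsf W$ is standard Brownian motion. We apply the claim three times.

*Up to round $h_0$.* Take $T=4M_{h_0}$. Since $pT\to0$, with probability $1-o(1)$ the first $2T$ rewards of every hidden pair are zero. One of the $B$ strong pairs is available in every slot. A hidden pair with zero reward and zero average strength is therefore never a replacement. By the claim, all hidden counts are $O(n^{0.225})$ after round $h_0$. A strong pair is omitted only when a hidden or dead pair is trained, so every strong count is then at least $h_0/2$.

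*Up to round $h_1$.* Use (9) with $u=\lceil n^{0.35}\rceil$, for which $a=0$. A dip at $2^ku$ corresponds to the event
$$\mathsf W(s)<-2^{-k/2}s\quad\text{for all }s\in[2^k,2^{k+1}].$$
By Brownian scaling, these events have the same positive probability. Infinitely many therefore occur with positive probability, and hence almost surely by the tail zero–one law. Apply (9) to finitely many $k$ and then let their number grow. It follows that, with probability $1-o(1)$, each hidden pair has a dip at some $T\in[n^{0.35},n^{0.4}]$.

The pair can reach this count only after round $h_0$. During the dip, its estimate is below $p-\sqrt p\,n^{-0.2}$ and so below every strong estimate. It cannot be a replacement. By the claim, all hidden counts are below $2n^{0.4}$ after round $h_1$. Every strong count is then at least $h_1/2$.

*Up to round $n$.* Use (9) with $u=M$. A given hidden pair has a dip at $4M$ with probability at least $\kappa-o(1)$, where
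$$\kappa=\mathbb P\big(\mathsf W(s)<-3s/2\text{ for all }s\in[4,8]\big)>0.$$
The pair can reach count $4M$ only after round $h_1$. The depth $\sqrt{p/(4M)}$ of the dip exceeds $\sqrt p\,n^{-0.28}$, so again it cannot be a replacement. By the claim, it is trained fewer than $8M$ times in all.

Summing over the hidden pairs gives
$$R_n\ge(\kappa-o(1))(B-1)(n-8M)\Delta.$$
Since $\Delta=\frac12L^{1/4}M^{-3/4}$, this proves (b). ∎

For an example with positive strengths, take $B=3$, three strong pairs, one hidden pair and $D=1$. Replace each zero by a positive number below $1/\Gamma$. Every trained set contains a strong pair, so these small measurements are still risky and unrewarded. The same proof gives $R_n\ge c\,n^{5/8}L^{1/4}$.

## Appendix F: Proof of Theorem 5

(a) The proofs of Theorems 1–3 use the replacement rule only through (1) and the fact that it does not select dead pairs. Both properties are preserved.

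The Chernoff bound and the inequality $\mathrm{kl}(q,p)\ge(\sqrt p-\sqrt q)^2$ for Bernoulli relative entropy give
$$\mathbb P\big(\sqrt{W_{i,T}}<\sqrt{Tp_i}-2\sqrt{\log t}\big)\le t^{-4}.$$
At count $T$ we have $X_i+1\ge W_{i,T}$. So all $I_i\ge p_i$ in round $t$ except with probability $CKt^{-3}$, and we discard the exceptional rounds.

Follow the upper bound in Appendix E. Only Case 3 changes. If $X_i>0$, then $U_j\ge I_j\ge I_i\ge p_i$, and the loss is at most $2c_j$.

If $X_i=0$, we may assume $p_i>0$. Let $G_i$ be the position of the first 1 in the reward sequence of $i$. By (8), $T_\ell\le T_i\le G_i$, so the loss is at most $p_iG_i/T_\ell$. By Cauchy–Schwarz, these losses sum to at most
$$\Big(n\sum_{i\le B:\ p_i>0}(p_iG_i)^2\Big)^{1/2}\Big(\sum_{\text{Case 3 slots}}T_\ell^{-2}\Big)^{1/2}.$$
We have $\mathbb E(p_iG_i)^2\le2$. The second sum has expectation at most $K\sum_{T\le n}(T/2)T^{-2}\le KL$. The expected total is thus at most $\sqrt{2KBnL}$.

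(b) Put $D'=K-2B+2\ge K/2$, $u=\lceil32\sqrt{KBn}\rceil$ and $p=D'/(8u)$. Let one pair always have strength 2, and let $B-1$ pairs always have strength 1. Assign $B-1$ paths uniformly at random to distinct remaining pairs. In each round, each path is active with probability $p$, and at most one is active. An active path gives its pair strength 3. All other strengths are zero.

Fix one path and condition on the assignment of the others. Its pair $\pi$ is uniform on a set $J$ of $D'$ pairs, and the rest of $J$ is dead. Consider an auxiliary run with the same randomness, in which all pairs in $J$ always show zero strength and zero reward. Other observations are unchanged. This run is independent of $\pi$.

Let $A$ be the event that the auxiliary run makes at least $u$ trainings in $J$. Let $F$ be the event that the path is active in the database, or that one of the first $u$ such trainings hits $\pi$ while the path is active. Then $\mathbb P(F)\le up/D'+o(1)=1/8+o(1)$.

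Outside $F$, the two runs make the same first $u$ trainings in $J$, and they agree entirely if $A$ fails. The assumed bound on dead trainings therefore gives
$$u\,\mathbb P(A)(1-1/D')-u\,\mathbb P(F)\le2\sqrt{KBn}\le u/16.$$
Since $D'\ge4$, we get $\mathbb P(A)\le1/4+o(1)$. With probability at least $1/2$, neither $A$ nor $F$ occurs, and $\pi$ is trained fewer than $u$ times.

Each omission of $\pi$ costs $p$. Summing over the paths, the regret averaged over assignments is at least $(B-1)p(n-u)/2\ge c\sqrt{KBn}$. ∎
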